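# Level sums without convexity: exact conjugate and subdifferential formulas, and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Seeger and Volle expressed the Fenchel conjugate and the approximate subdifferential of the level sum of two convex functions by means of a multiplier in the unit simplex. We show that their formulas hold for any m proper functions, once the multiplier is allowed to vary with the level. We then measure the error made when it varies only a few times. If the finite values of the functions lie in an interval of length one, the worst error with a constant multiplier is exactly $(1-1/m)^m$. Under the same assumption, we find the worst error of multipliers with k pieces, for two functions and in the limit of many functions. The bound for constant multipliers is extended to unbounded functions, in a form that contains the convex theorem.*

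Keywords: Level sum, Fenchel conjugate, approximate subdifferential, duality gap, polygonal approximation.

## 1. INTRODUCTION

Let $X$ and $X^*$ be real locally convex spaces in duality. Let $f_1,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$, $m\ge2$, be proper functions, that is, functions with nonempty effective domains. Their *level sum* $h=f_1\Delta\cdots\Delta f_m$ is

$$h(x):=\inf\Big\{\max_i f_i(u_i):\ u_1+\dots+u_m=x\Big\}. \tag{1.1}$$

It is the least bottleneck cost at which $m$ agents can share a load $x$. For two convex functions, Seeger and Volle [11, Proposition 4.1] proved that

$$h^*(y)=\min_{\lambda\in\Lambda}\ \sum_i(\lambda_if_i)^*(y)\qquad\text{for all }y\in X^*, \tag{1.2}$$

a formula which they also credit to Attouch and to Zălinescu. Here $\varphi^*(y):=\sup_x\{\langle y,x\rangle-\varphi(x)\}$, the set $\Lambda$ is the unit simplex of $\mathbb R^m$, and $0f_i$ is the indicator function of $\operatorname{dom}f_i$. From (1.2) they derived a formula for $\partial_\varepsilon h(x)$, stated for lower-semicontinuous convex functions at points where (1.1) is attained [11, Proposition 4.3].

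Convexity is missing in some natural uses of the operation.

*Example 1.1* (on fuzzy sets): The sum of fuzzy sets is described by the level sum of their nonmembership functions [11, Example 1.1]. These map $X$ into $[0,1]$, so they are convex only when they are constant.

*Example 1.2* (on an indivisible job): On $X=\mathbb R$, let $f_1(0)=0$, $f_1(1)=1$ and $f_2(0)=1/2$, all other values being $+\infty$. Then $h(0)=1/2$, $h(1)=1$ and $h^*(1/2)=-1/2$. The right-hand side of (1.2) at $y=1/2$ equals $-1/4$.

Our remedy is to replace $\lambda_if_i$ by $\theta_i\circ f_i$, where $\theta$ belongs to

$$\Theta:=\Big\{\theta:\mathbb R\to\mathbb R^m:\ \text{each }\theta_i\text{ is nondecreasing, and }\sum_i\theta_i(t)=t\text{ for all }t\Big\}.$$

Each $\theta_i$ is 1-Lipschitz and $\theta'(t)\in\Lambda$ almost everywhere. Thus $\theta'$ is a multiplier that depends on the level $t$. In Section 2 we show that, after this substitution, both formulas of Seeger and Volle hold for arbitrary proper functions.

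Most of the work concerns the price of keeping the multiplier finite-dimensional. Let $\Theta_k$ consist of the piecewise affine members of $\Theta$ with at most $k$ pieces, so that $\Theta_1$ corresponds to (1.2). Suppose that the finite values of all the $f_i$ lie in one interval of length $\omega$. Restricting the multiplier to $\Theta_k$ then causes an error of at most $\gamma\omega$, both in the conjugate and in the tolerance $\varepsilon$. Sections 3 and 4 determine the best constant $\gamma$ in the following cases.

| Case | Best constant |
|---|---|
| $m$ functions, $k=1$ | $(1-1/m)^m$ |
| two functions, any $k$ | $\big(\sqrt{\lceil (k+1)/2\rceil}+\sqrt{\lfloor (k+1)/2\rfloor}\big)^{-2}$ |
| two functions, one of them convex, any $k$ | $1/(4k^2)$ |
| uniformly in $m$, any $k$ | $\beta_k$, where $\beta_0=1$ and $\beta_k=\beta_{k-1}e^{-\beta_{k-1}}$ |

For fixed $m\ge3$ and $k\ge2$ we locate the best constant only to within $1/m$. For $k=1$, Proposition 4.2 replaces $\omega$ by a quantity that makes sense for unbounded functions and vanishes for convex ones. This makes (1.2) a special case of a sharp inequality.

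The convex theory of level sums is developed further by Traoré and Volle [13] and by Zălinescu [15, Section 2.8]. Volle [14] gives a duality theory for level sums of quasiconvex functions. Nonconvex rules for suprema and sums, under the hypothesis that the operation commutes with closed convexification, are studied by Pérez-Aros [9] and by Correa, Hantoute and López [2]. Our exact formulas require no such hypothesis.

Several of the ideas used here have a history. That nonlinear prices close duality gaps is a classical principle; see Tind and Wolsey [12]. The set $\Theta$ is familiar from the theory of comonotone functions [4]. Lemma 2.1 is an elementary separation statement of the kind known for submodular functions, of which the maximum is one; see Bach [1] and, for envelopes of composite functions, He and Tawarmalani [5]. The number $(1-1/m)^m$ also occurs, for a different extremal problem, in the prophet inequality of Hill and Kertz [6]. I have not found the nonconvex level sum formulas or their sharp error bounds in the literature.

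## 2. EXACT FORMULAS FOR ARBITRARY PROPER FUNCTIONS

### 2.1. The Fenchel conjugate

Every $\theta\in\Theta$ satisfies, by monotonicity,

$$\sum_i\theta_i(t_i)\le\max_it_i\qquad\text{for all }t_1,\dots,t_m\in\mathbb R. \tag{2.1}$$

The following lemma is a converse to this inequality. We write $a_+:=\max\{a,0\}$.

**LEMMA 2.1:** *Let $G_1,\dots,G_m$ be nonempty subsets of $\mathbb R^2$ such that $\sum_iz_i\le\max_it_i$ whenever $(t_i,z_i)\in G_i$ for all $i$. Then there is $\theta\in\Theta$ such that $z\le\theta_i(t)$ for all $i$ and all $(t,z)\in G_i$. For $m\ge2$ one may take*

$$\theta_1(t)=\sup\{z-(s-t)_+:\ (s,z)\in G_1\}. \tag{2.2}$$

*Proof:* We use induction, starting from the trivial case $m=1$. Let $m\ge2$ and define $\theta_1$ by (2.2). Take $(t_i,z_i)\in G_i$ for $i\ge2$, and put $\tau=\max_{i\ge2}t_i$. Since $(s-\tau)_+=\max\{s,\tau\}-\tau$, the hypothesis gives

$$\theta_1(\tau)\le\tau-\sum_{i\ge2}z_i. \tag{2.3}$$

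So $\theta_1$ is a supremum of nondecreasing 1-Lipschitz functions and is finite at one point. It is therefore finite everywhere, nondecreasing and 1-Lipschitz. Clearly $z\le\theta_1(s)$ on $G_1$.

The function $\eta(t):=t-\theta_1(t)$ is nondecreasing, and (2.3) reads $\sum_{i\ge2}z_i\le\max_{i\ge2}\eta(t_i)$. Apply the induction hypothesis to the sets $\{(\eta(t),z):(t,z)\in G_i\}$, $i\ge2$. It yields functions $\vartheta_2,\dots,\vartheta_m$, and we take $\theta_i=\vartheta_i\circ\eta$. ■

With the convention $\theta_i(+\infty)=+\infty$, put

$$D(\theta,y):=\sum_i(\theta_i\circ f_i)^*(y).$$

No term of this sum equals $-\infty$.

**PROPOSITION 2.1:** *For arbitrary proper functions $f_1,\dots,f_m$, one has*

$$h^*(y)=\min_{\theta\in\Theta}D(\theta,y)\qquad\text{for all }y\in X^*. \tag{2.4}$$

*If $f_1$ is convex, the minimum is attained at some $\theta$ with $\theta_1$ concave.*

*Proof:* By the definition of $h$,

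$$c:=h^*(y)=\sup\Big\{\sum_i\langle y,u_i\rangle-\max_if_i(u_i):\ u_i\in\operatorname{dom}f_i\Big\}>-\infty .$$

Hence (2.1) gives $c\le D(\theta,y)$ for every $\theta\in\Theta$. This settles the case $c=+\infty$. If $c$ is finite, Lemma 2.1 applies to

$$G_1=\{(f_1(u),\langle y,u\rangle-c):u\in\operatorname{dom}f_1\},\qquad G_i=\{(f_i(u),\langle y,u\rangle):u\in\operatorname{dom}f_i\}\quad(i\ge2).$$

The resulting $\theta$ satisfies $(\theta_1\circ f_1)^*(y)\le c$ and $(\theta_i\circ f_i)^*(y)\le0$ for $i\ge2$. This proves (2.4).

If $f_1$ is convex, then $\langle y,u\rangle-c-(f_1(u)-t)_+$ is jointly concave in $(u,t)$. Its supremum over $u$, which is $\theta_1(t)$, is then concave. ■

In Example 1.2, the minimum at $y=1/2$ is attained by $\theta_1(t)=(t-1/2)_+$.

*Remark 2.1:* Up to additive constants, every member of $\Theta$ is needed in (2.4). Given $\theta\in\Theta$, define $f_i$ on $\mathbb R^2$ by $f_i(t,z)=t$ if $z=\theta_i(t)$, and $f_i(t,z)=+\infty$ otherwise. For $y=(0,1)$ one has $h^*(y)=0$ and $D(\vartheta,y)=\sum_i\sup(\theta_i-\vartheta_i)$ for $\vartheta\in\Theta$. The differences $\theta_i-\vartheta_i$ add up to zero, so this sum vanishes only if each of them is constant.

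### 2.2. The subdifferential and the approximate subdifferential

For a function $\varphi$ that is finite at $x$, convex or not, and for $\varepsilon\ge0$, let

$$\partial_\varepsilon\varphi(x):=\{y\in X^*:\ \varphi^*(y)+\varphi(x)-\langle y,x\rangle\le\varepsilon\},\qquad\partial\varphi:=\partial_0\varphi .$$

Suppose that $h(x)$ is finite. Fix any decomposition $x=\sum_iu_i$ with $u_i\in\operatorname{dom}f_i$; it need not be optimal in (1.1). For $\theta\in\Theta$ define

$$S_\varepsilon(\theta):=\bigcup_\alpha\ \bigcap_i\ \partial_{\alpha_i}(\theta_i\circ f_i)(u_i),$$

where $\alpha\in\mathbb R^m_+$ is subject to

$$\sum_i\alpha_i=\varepsilon+\sum_i\theta_i(f_i(u_i))-h(x). \tag{2.5}$$

**PROPOSITION 2.2:** *For arbitrary proper functions $f_1,\dots,f_m$, with $x$ and the $u_i$ as above, one has*

$$\partial_\varepsilon h(x)=\bigcup_{\theta\in\Theta}S_\varepsilon(\theta)\qquad\text{for all }\varepsilon\ge0. \tag{2.6}$$

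*If the decomposition is optimal, then*

$$\partial h(x)=\bigcup_\theta\ \bigcap_i\ \partial(\theta_i\circ f_i)(u_i),$$

*the union being over all $\theta\in\Theta$ with $\theta_i(f_i(u_i))=\theta_i(h(x))$ for every $i$.*

*Proof:* We argue as in [11, Proposition 4.3]. The numbers

$$(\theta_i\circ f_i)^*(y)+\theta_i(f_i(u_i))-\langle y,u_i\rangle$$

are nonnegative. Hence $y\in S_\varepsilon(\theta)$ exactly when their sum is at most the right-hand side of (2.5). In other words,

$$y\in S_\varepsilon(\theta)\iff D(\theta,y)+h(x)-\langle y,x\rangle\le\varepsilon. \tag{2.7}$$

Now (2.6) follows from (2.4).

For an optimal decomposition and $\varepsilon=0$, the right-hand side of (2.5) is the sum of the nonpositive numbers $\theta_i(f_i(u_i))-\theta_i(h(x))$. So (2.5) holds exactly when all these numbers and all the $\alpha_i$ vanish. ■

## 3. POLYGONAL APPROXIMATION OF THE MULTIPLIERS

For $\theta,\ell\in\Theta$ and a compact interval $I$, set

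$$E_I(\theta,\ell):=\sum_i\max_I(\theta_i-\ell_i),\qquad\gamma_{m,k}:=\sup_{\theta\in\Theta}\ \min_{\ell\in\Theta_k}E_{[0,1]}(\theta,\ell).$$

Section 4 will identify $\gamma_{m,k}$ with the best constant described in the introduction.

The minimum is attained. Indeed, one may assume $\ell(0)=0$, and then $\ell$ depends continuously, on $[0,1]$, on $k-1$ ordered nodes in $[0,1]$ and $k$ slopes in $\Lambda$. By translation and scaling, the corresponding supremum for an interval of length $T$ is $\gamma_{m,k}T$.

A *$(k,d)$-majorant* of $\theta$ on $I$ is a continuous map $w:I\to\mathbb R^m$, with at most $k$ affine pieces and with nondecreasing components, such that

$$w_i(t)\ge\theta_i(t)\quad\text{for all }i,\qquad\sum_iw_i(t)=t+d\qquad(t\in I).$$

By adding constants to the components, one sees that such a map exists if and only if $E_I(\theta,\ell)\le d$ for some $\ell\in\Theta_k$.

### 3.1. One piece

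**PROPOSITION 3.1:** *For every $m\ge2$, one has $\gamma_{m,1}=(1-1/m)^m$.*

*Proof:* Fix $\theta\in\Theta$ and let $c_i(\mu)=\max_{0\le t\le1}\{\theta_i(t)-\mu t\}$. Choose $\lambda\in\Lambda$ minimizing $\sum_ic_i(\lambda_i)$, and call the minimum $d$. We must show that $d\le(1-1/m)^m$.

Let $a_i$ and $b_i$ be the smallest and the largest maximizers in the definition of $c_i(\lambda_i)$. The right and left derivatives of $c_i$ at $\lambda_i$ are $-a_i$ and $-b_i$, respectively. Moving a little weight from $\lambda_j>0$ to $\lambda_i$ cannot decrease the sum. Therefore

$$a_i\le b_j\qquad\text{for all }i\text{ and all }j\text{ with }\lambda_j>0.$$

Renumber the indices so that $\lambda_j>0$ exactly for $j\le n$, and $b_1\le\dots\le b_n$. For $1\le j\le n$, apply (2.1) with $t_i=b_i$ for $i\le j$ and $t_i=a_i$ for $i>j$. Here $\max_it_i=b_j$, $\theta_i(t_i)=c_i(\lambda_i)+\lambda_it_i$ and $a_i\ge0$. We obtain

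$$B_j:=d+\sum_{i\le j}\lambda_ib_i\le b_j .$$

With $B_0=d$, it follows that $B_{j-1}=B_j-\lambda_jb_j\le(1-\lambda_j)B_j$. Since $B_n\le1$, the arithmetic-geometric mean inequality gives

$$d\le\prod_{j=1}^m(1-\lambda_j)\le(1-1/m)^m .$$

For the lower bound, now put $b_0=0$ and $b_i=(1-1/m)^{m-i}$ for $1\le i\le m$. Choose $\theta\in\Theta$ with $\theta(0)=0$ and $\theta_i'=1$ on $(b_{i-1},b_i)$. Let $w$ be a $(1,d)$-majorant of $\theta$ on $[0,1]$. Since $w_i(0)\ge0$ and $w_i(b_i)\ge b_i-b_{i-1}$, we have

$$w_i(b_1)\ge b_1(1-b_{i-1}/b_i).$$

The right-hand side is $b_1$ for $i=1$ and $b_1/m$ for $i\ge2$. Summing gives $d\ge b_1(m-1)/m=(1-1/m)^m$. ■

### 3.2. Two functions

When $m=2$, an element $\theta\in\Theta$ is determined by $\phi=\theta_1$, which can be any nondecreasing 1-Lipschitz function. Moreover, $E_I(\theta,\ell)$ is the oscillation of $\phi-\ell_1$ on $I$.

The next proof uses a greedy construction in the manner of Imai and Iri [7]. The constant comes from an estimate of the distances between its contact points.

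**PROPOSITION 3.2:** *Let $k\ge1$, $p=\lceil(k+1)/2\rceil$ and $q=\lfloor(k+1)/2\rfloor$. Then*

$$\gamma_{2,k}=(\sqrt p+\sqrt q)^{-2}.$$

*Proof:* Put $T=(\sqrt p+\sqrt q)^2$. For the upper bound it suffices, given $\phi$, to find a continuous function $w$ on $[0,T]$ with at most $k$ affine pieces, with slopes in $[0,1]$, and with $\phi\le w\le\phi+1$.

*Step 1: construction of affine functions $A_1,A_2,\dots$* Set $s_0=t_0=0$. At stage 1, let $\sigma^-=\sigma^+=0$. At stage $j\ge2$, the preceding stage will have supplied points $s_{j-1}<t_{j-1}<T$, with $A_{j-1}-\phi$ equal to $0$ at one of them and to $1$ at the other. Call these two points $\sigma^-$ and $\sigma^+$, respectively.

For $a\in(t_{j-1},T]$, say that an affine function $A$ is *$a$-admissible* if

$$A\ge\phi\ \text{ on }[\sigma^-,a],\qquad A\le\phi+1\ \text{ on }[\sigma^+,a]. \tag{3.1}$$

Such functions exist for $a\le t_{j-1}+1$. If $\sigma^+=t_{j-1}$, take the constant $\phi(t_{j-1})+1$. Otherwise take $t\mapsto\phi(t_{j-1})+t-t_{j-1}$.

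The sets of $a$-admissible functions are compact and decrease as $a$ increases. By compactness and the continuity of $\phi$, there is a largest $a_j\in(t_{j-1},T]$ for which an $a_j$-admissible function $A_j$ exists. If $a_j=T$, we stop.

Suppose that $a_j<T$. Let $K^-$ and $K^+$ be the sets of points at which $A_j$ gives equality in the first and in the second condition of (3.1), with $a=a_j$. They are compact and disjoint.

If their convex hulls were disjoint (in particular, if one set were empty), some affine function $B$ would be positive on $K^-$ and negative on $K^+$. For small $\delta>0$, the function $A_j+\delta B$ would satisfy both conditions strictly. It would then be admissible beyond $a_j$, which is impossible.

So the convex hulls meet, and there are points $r_j<s_j<t_j\le a_j$ lying alternately in the two sets. All contact points are at least $s_{j-1}$, and those of one of the two sets are at least $t_{j-1}$. Hence

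$$r_j\ge s_{j-1},\qquad s_j\ge t_{j-1}. \tag{3.2}$$

Let $\lambda$ be the slope of $A_j$. The difference quotients of $A_j-\phi$ lie in $[\lambda-1,\lambda]$. This function rises by 1 across one of the intervals $[r_j,s_j]$, $[s_j,t_j]$ and falls by 1 across the other. Thus $0<\lambda<1$ and

$$\frac1{s_j-r_j}+\frac1{t_j-s_j}\le\lambda+(1-\lambda)=1. \tag{3.3}$$

*Step 2: the construction stops within $k$ stages.* Suppose that it does not. Put $L_j=s_j-s_{j-1}$ for $1\le j\le k$, and $L_{k+1}=t_k-s_k$. Then $\sum_jL_j=t_k<T$, and (3.2), (3.3) give

$$\frac1{L_j}+\frac1{L_{j+1}}\le1\qquad(1\le j\le k).$$

If $k$ is odd, average these inequalities over the odd indices $j$. If $k=2q$, give the weight $q+1-i$ to the inequality with $j=2i-1$ and the weight $i$ to the one with $j=2i$, for $1\le i\le q$; then add and divide by $q(q+1)$. In both cases,

$$\frac1p\sum_{j\text{ odd}}\frac1{L_j}+\frac1q\sum_{j\text{ even}}\frac1{L_j}\le1 .$$

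There are $p$ odd and $q$ even indices in $\{1,\dots,k+1\}$. The Cauchy–Schwarz inequality now gives $\sum_jL_j\ge(\sqrt p+\sqrt q)^2=T$, a contradiction.

*Step 3: joining the pieces.* Let $n\le k$ be the last stage, and let $1\le j<n$. The function $A_{j+1}-A_j$ is nonnegative at one of $s_j,t_j$ and nonpositive at the other. It therefore vanishes at some $x_j\in[s_j,t_j]$.

By (3.2), $\phi\le A_j\le\phi+1$ on $[s_j,t_j]$. If $A_j(t_j)=\phi(t_j)+1$, then

$$\phi\le A_{j+1}\le A_j\le\phi+1\qquad\text{on }[x_j,t_j].$$

In the other case, $\phi\le A_j\le A_{j+1}\le\phi+1$ there. Either way, $\phi\le A_{j+1}\le\phi+1$ on all of $[x_j,a_{j+1}]$.

Put $x_0=0$ and $x_n=T$. By (3.2), $x_0\le x_1\le\dots\le x_n$, and $x_j\le a_j$ for $j\ge1$. The function $w$ equal to $A_j$ on $[x_{j-1},x_j]$ is thus continuous and lies between $\phi$ and $\phi+1$.

Only its last slope can fall outside $[0,1]$. If it does, replace it by the nearer of $0$ and $1$, keeping $w(x_{n-1})$ fixed. Both bounds are preserved, because $\phi$ is nondecreasing and 1-Lipschitz. This proves $\gamma_{2,k}\le1/T$.

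*Step 4: the lower bound.* Let $\lambda=\sqrt q/(\sqrt p+\sqrt q)$. Since $p/(1-\lambda)+q/\lambda=T$, we can divide $[0,T]$ into $k+1$ consecutive intervals, the odd ones of length $1/(1-\lambda)$ and the even ones of length $1/\lambda$. Let $\phi$ have slope 1 on the former and slope 0 on the latter. The increments of $\phi(t)-\lambda t$ across these intervals are $1,-1,1,\dots$

If $\phi-\ell_1$ has oscillation less than 1, the $k+1$ increments of $\ell_1(t)-\lambda t$ also alternate strictly in sign. This requires at least $k+1$ pieces. Hence $\gamma_{2,k}T\ge1$. ■

The first values are $1/4$, $3-2\sqrt2$ and $1/8$.

For concave $\phi$ the order improves to $k^{-2}$, as is usual in the polygonal approximation of convex functions (see Rote [10]). We need the following one-sided form.

**PROPOSITION 3.3:** *Let $m=2$, let $\theta\in\Theta$ have a concave first component $\phi$, and let $I$ be a compact interval of length $\omega$. Then some $\ell\in\Theta_k$ satisfies*

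$$\ell_1\ge\phi\ \text{ on }\mathbb R,\qquad\ell_1\le\phi+\frac{\omega}{4k^2}\ \text{ on }I .$$

*For each $k$ there is such a $\theta$ with $E_{[0,1]}(\theta,\ell)\ge1/(4k^2)$ for all $\ell\in\Theta_k$.*

*Proof:* If $\omega=0$, use a supporting line. Otherwise rescale to $I=[0,1]$. On $I$, the function $t+1-\phi'_+(t)$ is increasing with values in $[0,2]$. We can therefore divide $I$ into at most $k$ intervals, in the interior of each of which it varies by at most $2/k$.

Let such an interval have length $L$, and let $\delta$ be the decrease of $\phi'_+$ in its interior. Then $L+\delta\le2/k$, so $\phi$ exceeds its chord on this interval by at most $L\delta/4\le1/(4k^2)$. The supporting line parallel to the chord majorizes $\phi$ on $\mathbb R$, and it is within $1/(4k^2)$ of $\phi$ on the interval. Let $\ell_1$ be the minimum of these lines.

For the last assertion, let the slope of $\phi$ start at 1 and drop by $1/k$ at the midpoint of each interval $[(j-1)/k,j/k]$, $1\le j\le k$. Any $\ell\in\Theta_k$ is affine on one of these intervals. There the value of $\phi-\ell_1$ at the midpoint exceeds the mean of its endpoint values by $1/(4k^2)$. ■

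### 3.3. Many functions

Recall that $\beta_0=1$ and $\beta_k=\beta_{k-1}e^{-\beta_{k-1}}$. The differences

$$\frac1{\beta_k}-\frac1{\beta_{k-1}}=\frac{e^{\beta_{k-1}}-1}{\beta_{k-1}}$$

are at least 1 and tend to 1. Hence $\beta_k\le1/(k+1)$ and $k\beta_k\to1$. The weight $1/s$ in the next proof plays the same role as in harmonic broadcasting [8].

**PROPOSITION 3.4:** *For all $m\ge2$ and $k\ge1$,*

$$\beta_k-\frac1m\le\gamma_{m,k}\le\beta_k .$$

*In particular, $\sup_m\gamma_{m,k}=\lim_{m\to\infty}\gamma_{m,k}=\beta_k$.*

*Proof: Upper bound.* We prove the following claim by induction on $k$. For every $\theta\in\Theta$, $a\in\mathbb R$ and $d>0$, there is a $(k,d)$-majorant $w$ of $\theta$ on $[a,a+d/\beta_k]$ with $w(a)=\theta(a+d)$. The choice $a=0$, $d=\beta_k$ then gives the bound.

By translation, assume $a=0$. Put $\beta=\beta_{k-1}$, $L=de^\beta$, $d'=(1-\beta)L$, and

$$\lambda_i=\int_d^L\frac{\theta_i'(s)}s\,ds+\frac{\theta_i(L+d')-\theta_i(L)}L .$$

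These numbers are nonnegative, with sum $\beta+(1-\beta)=1$. On $[0,L]$ let $w(t)=\theta(d)+t\lambda$. Clearly $w(t)\ge\theta(t)$ for $t\le d$. The same holds for $d\le t\le L$, because $t\lambda_i\ge\int_d^t\theta_i'(s)\,ds$. Keeping the second term of $\lambda_i$, we also get $w(L)\ge\theta(L+d')$.

If $k=1$, then $L=d/\beta_1$ and we are done. If $k\ge2$, then $d'>0$. The induction hypothesis gives a $(k-1,d')$-majorant $\tilde w$ on $[L,L+d'/\beta]$ with $\tilde w(L)=\theta(L+d')$. Continue $w$ by $\tilde w+w(L)-\tilde w(L)$. The result is a $(k,d)$-majorant on an interval of length $L+d'/\beta=L/\beta=d/\beta_k$.

*Lower bound.* Choose $\theta\in\Theta$ with $\theta(0)=0$ and $\theta_i'=1$ on $((i-1)/m,i/m)$. Let $w$ be a $(k,d)$-majorant on $[0,1]$, with nodes $0=t_0<\dots<t_k=1$ (add nodes if necessary). Define

$$W(s,t)=\begin{cases}1+mw_m(t)&\text{if }0\le s\le1/m,\\ mw_i(t)&\text{if }i/m<s\le(i+1)/m,\ 1\le i<m.\end{cases}$$

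Then $W\ge0$, $W$ is nondecreasing in $t$, $W(s,s)\ge1$, and

$$\int_0^1W(s,t)\,ds=t+d+\frac1m .$$

Put $L_j=t_j-t_{j-1}$ and $d_j=\int_{t_j}^1W(s,t_j)\,ds$, so that $d_0=d+1/m$ and $d_k=0$. The function $W(\cdot,t_j)-W(\cdot,t_{j-1})$ is nonnegative, and its integral over $[0,1]$ is $L_j$. Integrating it over $[t_{j-1},1]$ only, we find

$$d_j+\int_{t_{j-1}}^{t_j}\big(W(s,t_j)-1\big)\,ds\le d_{j-1}. \tag{3.4}$$

Write $s=t_{j-1}+\sigma L_j$ with $0<\sigma<1$, and put $A=W(s,t_{j-1})$, $B=W(s,t_j)$. Then $B\ge1$ and $(1-\sigma)A+\sigma B=W(s,s)\ge1$. Consequently $B-1\ge\kappa(1-A)$ for every $\kappa\in[0,1/\sigma-1]$. For $\beta>0$, choose $\kappa=\min\{1/\sigma,e^\beta\}-1$. Since $A\ge0$,

$$B-1\ge\min\{1/\sigma,e^\beta\}-1-(e^\beta-1)A .$$

We have $\int_0^1\min\{1/\sigma,e^\beta\}\,d\sigma=1+\beta$, and the integral of $A$ over $[t_{j-1},t_j]$ is at most $d_{j-1}$. Thus (3.4) yields

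$$d_j+\beta L_j\le e^\beta d_{j-1}.$$

With $\beta=\beta_{k-j}$, this reads $L_j\le d_{j-1}/\beta_{k-j+1}-d_j/\beta_{k-j}$. Summing over $j$ gives $1\le d_0/\beta_k$, that is, $d\ge\beta_k-1/m$. ■

## 4. SHARP ERROR BOUNDS FOR THE CONJUGATE AND THE APPROXIMATE SUBDIFFERENTIAL

### 4.1. Multipliers with finitely many pieces

We return to the level sum $h$. Whenever $S_\varepsilon$ appears, $h(x)$ is finite and a decomposition of $x$ is fixed as in Section 2.2.

**PROPOSITION 4.1:** *Let $f_1,\dots,f_m$ be proper functions whose finite values all lie in a compact interval $I$ of length $\omega$, and let $\gamma=\gamma_{m,k}$. For every $y\in X^*$ there is $\ell\in\Theta_k$ such that*

$$h^*(y)\le\sum_i(\ell_i\circ f_i)^*(y)\le h^*(y)+\gamma\omega. \tag{4.1}$$

*Moreover, for every $\varepsilon\ge0$,*

$$\bigcup_{\ell\in\Theta_k}S_\varepsilon(\ell)\ \subset\ \partial_\varepsilon h(x)\ \subset\ \bigcup_{\ell\in\Theta_k}S_{\varepsilon+\gamma\omega}(\ell). \tag{4.2}$$

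*If $m=2$ and $f_1$ is convex, both statements hold with $\gamma=1/(4k^2)$, and only the finite values of $f_2$ need lie in $I$.*

*These constants cannot be lowered in (4.1) or in (4.2), even for lower-semicontinuous nondecreasing functions on $\mathbb R$ and $\varepsilon=0$.*

*Proof:* Let $\theta$ attain the minimum in (2.4). For every $\ell\in\Theta$,

$$(\ell_i\circ f_i)^*(y)\le(\theta_i\circ f_i)^*(y)+\sup_{f_i(\operatorname{dom}f_i)}(\theta_i-\ell_i). \tag{4.3}$$

Choosing $\ell\in\Theta_k$ with $E_I(\theta,\ell)\le\gamma_{m,k}\omega$ proves (4.1). If $m=2$ and $f_1$ is convex, take $\theta_1$ concave and take $\ell$ from Proposition 3.3. The supremum in (4.3) is then at most $0$ for $i=1$, and at most $\omega/(4k^2)$ for $i=2$. In both cases, (4.2) follows from (4.1), (2.6) and (2.7).

To prove sharpness, take any $\theta\in\Theta$ and define on $\mathbb R$

$$f_i(u)=\min\{t\in[0,1]:\ u\le\theta_i(t)\},\qquad\min\emptyset=+\infty .$$

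These functions are proper, nondecreasing and lower-semicontinuous, with finite values in $[0,1]$. If $\theta_1$ is concave, then $f_1$ is convex.

For $t\in[0,1]$, the sets $\{f_i\le t\}=(-\infty,\theta_i(t)]$ add up to $(-\infty,t]$. So $h(x)=x_+$ for $x\le1$, and $h(x)=+\infty$ otherwise. In particular, $h^*(1)=0$ and $1\in\partial h(1/2)$.

Next, $u\le\theta_i(f_i(u))$ on $\operatorname{dom}f_i$, and $f_i(\theta_i(t))\le t$ on $[0,1]$. It follows that, for every $\ell\in\Theta$,

$$(\ell_i\circ f_i)^*(1)=\max_{[0,1]}(\theta_i-\ell_i).$$

Thus $D(\ell,1)-h^*(1)=E_{[0,1]}(\theta,\ell)$. By (2.7), at $x=1/2$ one has $1\in S_\delta(\ell)$ if and only if $E_{[0,1]}(\theta,\ell)\le\delta$. Sharpness now follows from the definition of $\gamma_{m,k}$ and from the last assertion of Proposition 3.3. ■

Together with Section 3, this establishes the table in the introduction.

### 4.2. Constant multipliers and unbounded functions

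For constant multipliers, only the levels at which convexity fails contribute to the error. Call $t\in\mathbb R$ a *regular level* of a proper function $f$ if, for all $u,v\in\operatorname{dom}f$ and $\mu\in[0,1]$,

$$\mu f(u)+(1-\mu)f(v)\le t\quad\Longrightarrow\quad\mu u+(1-\mu)v\in\overline{\operatorname{conv}}\,\{f\le t\}.$$

This is a one-level version of the classical test of convexity through the support functions of level sets; compare Crouzeix [3].

Let $\rho\in[0,+\infty]$ be the infimum of the numbers $L\ge0$ with the following property: every real number lies in a compact interval of length at most $L$ whose endpoints are regular for all of $f_1,\dots,f_m$.

If the $f_i$ are convex, every level is regular and $\rho=0$. If their finite values lie in $[a,b]$, every level outside $(a,b)$ is regular and $\rho\le b-a$.

**PROPOSITION 4.2:** *For arbitrary proper functions $f_1,\dots,f_m$ and every $y\in X^*$,*

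$$h^*(y)\le\min_{\lambda\in\Lambda}\sum_i(\lambda_if_i)^*(y)\le h^*(y)+\Big(1-\frac1m\Big)^m\rho . \tag{4.4}$$

*If $\rho<+\infty$, then (4.2) holds for $k=1$ with $(1-1/m)^m\rho$ in place of $\gamma\omega$. The constant is the best possible for each $m$.*

*Proof:* The minimum exists because the sum is lower-semicontinuous in $\lambda$. The first inequality follows from (2.4). For the second, we may assume that $h^*(y)$ and $\rho$ are finite. Write $\gamma=(1-1/m)^m$, let $\theta$ be optimal in (2.4), and put

$$c_i=(\theta_i\circ f_i)^*(y),\qquad G_i=\{(f_i(u),\langle y,u\rangle-c_i):\ u\in\operatorname{dom}f_i\}.$$

Then $\sum_ic_i=h^*(y)$, and $z\le\theta_i(s)$ for $(s,z)\in G_i$. The inequality $\langle y,\cdot\rangle-c_i\le\theta_i(t)$ holds on $\{f_i\le t\}$, hence on its closed convex hull. This gives the following fact.

(R) If $t$ is regular for $f_i$, if $(s,z)$ lies on a segment with endpoints in $G_i$, and if $s\le t$, then $z\le\theta_i(t)$.

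Take any points $(s_i,z_i)\in\operatorname{conv}G_i$, and let $t=\max_is_i$. For $L>\rho$, choose an interval $[a,b]\ni t$ of length at most $L$ with endpoints regular for all the $f_i$. By Proposition 3.1, $\theta$ has a $(1,\gamma L)$-majorant $w$ on $[a,b]$. We claim that $z_i\le w_i(t)$.

Let $P$ be a convex polygon, possibly degenerate, that contains $(s_i,z_i)$ and has its vertices in $G_i$.

Suppose first that $s_i\le a$. Every extreme point of $P\cap\{s\le a\}$ lies on a segment with endpoints in $G_i$. So (R) gives $z_i\le\theta_i(a)\le w_i(t)$.

Suppose next that $s_i>a$. An extreme point $(s,z)$ of $P\cap\{a\le s\le b\}$ either belongs to $G_i$, or lies on such a segment and has $s\in\{a,b\}$. In both cases $z\le\theta_i(s)\le w_i(s)$. As $w_i$ is affine and nondecreasing, $z_i\le w_i(s_i)\le w_i(t)$. The claim is proved.

Summing over $i$ and letting $L\downarrow\rho$, we get $\sum_iz_i\le\max_is_i+\gamma\rho$. Therefore the convex set

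$$\Big\{\Big(s_j+\gamma\rho-\sum_iz_i\Big)_{j=1}^m:\ (s_i,z_i)\in\operatorname{conv}G_i\text{ for all }i\Big\}$$

does not meet the open negative orthant. Separation in $\mathbb R^m$ provides $\lambda\in\Lambda$ such that $\sum_i(z_i-\lambda_is_i)\le\gamma\rho$ for all these points. Taking the supremum over each $G_i$ gives

$$\sum_i\big((\lambda_if_i)^*(y)-c_i\big)\le\gamma\rho ,$$

which proves (4.4). The inclusions follow from (2.7). Sharpness follows from the examples in Proposition 4.1, which have $\rho\le1$. ■

For two convex functions, Proposition 4.2 gives back Propositions 4.1 and 4.3 of [11].

We finish by showing that, under a growth condition, regularity of all levels is exactly what (1.2) requires of a function. The condition holds, for instance, when $X$ is normed, $X^*$ is its dual, and $f\ge c\|\cdot\|-C$ with $c>0$.

**COROLLARY 4.1:** *Let $f$ be a proper function such that $\operatorname{dom}f^*$ is absorbing in $X^*$. Then (1.2) holds for the pair $(f,g)$, for every proper convex function $g$, if and only if every level is regular for $f$.*

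*Proof:* If every level is regular for $f$, then $\rho=0$ for each such pair, and Proposition 4.2 applies.

Conversely, let $u,v\in\operatorname{dom}f$ and $\mu\in[0,1]$. Put $\bar x=\mu u+(1-\mu)v$ and $s=\mu f(u)+(1-\mu)f(v)$. Let $g(0)=s$ and $g=+\infty$ elsewhere, so that $f\Delta g=\max\{f,s\}$. For every $\lambda\in\Lambda$,

$$(\lambda_1f)^*(y)+(\lambda_2g)^*(y)\ge\langle y,\bar x\rangle-s .$$

Applying (1.2) at $y/N$, with $N>0$, we obtain

$$\langle y,\bar x\rangle\le\sup_{x\in\operatorname{dom}f}\{\langle y,x\rangle-N(f(x)-s)_+\}.$$

Since $\operatorname{dom}f^*$ is absorbing, there are $K>0$ and $C\in\mathbb R$ with $\langle y,x\rangle\le K(f(x)-s)+C$ for all $x$. Let $t>s$ and $N>K$. On $\{f>t\}$, the expression in braces is at most $C-(N-K)(t-s)$. Letting $N\to\infty$ gives

$$\langle y,\bar x\rangle\le\sup\{\langle y,x\rangle:\ f(x)\le t\}.$$

This holds for every $y$, so $\bar x\in\overline{\operatorname{conv}}\,\{f\le t\}$.

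It remains to treat $t=s$. The conclusion is immediate if $\mu\in\{0,1\}$ or $f(u)=f(v)$. Otherwise, shift a little weight toward the smaller of $f(u)$ and $f(v)$, apply the case just proved, and pass to the limit. ■

## REFERENCES

1. F. Bach, Submodular functions: from discrete to continuous domains, *Math. Programming*, 2019, *175*, pp. 419-459.
2. R. Correa, A. Hantoute, M. A. López, *Convex regularization and subdifferential calculus*, arXiv:2410.01436, 2024.
3. J.-P. Crouzeix, Conditions for convexity of quasiconvex functions, *Math. Oper. Res.*, 1980, *5*, pp. 120-125.
4. D. Denneberg, *Non-additive measure and integral*, Kluwer, Dordrecht, 1994.
5. T. He, M. Tawarmalani, Tractable relaxations of composite functions, *Math. Oper. Res.*, 2022, *47*, pp. 1110-1140.
6. T. P. Hill, R. P. Kertz, Stop rule inequalities for uniformly bounded sequences of random variables, *Trans. Amer. Math. Soc.*, 1983, *278*, pp. 197-207.
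7. H. Imai, M. Iri, An optimal algorithm for approximating a piecewise linear function, *J. Information Processing*, 1986, *9*, pp. 159-162.
8. L.-S. Juhn, L.-M. Tseng, Harmonic broadcasting for video-on-demand service, *IEEE Trans. Broadcasting*, 1997, *43*, pp. 268-271.
9. P. Pérez-Aros, *Formulae for the conjugate and the subdifferential of the supremum function*, arXiv:1712.09318, 2017.
10. G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, *Computing*, 1992, *48*, pp. 337-361.
11. A. Seeger, M. Volle, On a convolution operation obtained by adding level sets: classical and new results, *RAIRO Recherche opérationnelle*, 1995, *29*, pp. 131-154.
12. J. Tind, L. A. Wolsey, An elementary survey of general duality theory in mathematical programming, *Math. Programming*, 1981, *21*, pp. 241-261.
13. S. Traoré, M. Volle, On the level sum of two convex functions on Banach spaces, *J. Convex Anal.*, 1996, *3*, pp. 141-151.
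14. M. Volle, Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.*, 1998, *3*, pp. 329-343.
15. C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, Singapore, 2002.
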